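# The Tail of a Spurious Feature Decides the Cost of Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack state that, for features with a finite second moment, gradient descent reduces the error of a group of proportion $\varepsilon$ at rate $1/(\varepsilon ht)$. Their proof treats one bounded distribution. We ask what happens when the spurious feature is unbounded.

For independent relevant and spurious features, we compute the limiting spurious weight and the limiting ratios of group errors, in any dimension and at any constant step size. For a scalar spurious feature, the factor $1/\varepsilon$ is present if and only if that feature is bounded. Exponential tails reduce it to a fractional power, and heavier tails remove it.

With a Pareto tail of index $k>2$, gradient descent approaches the maximum-margin direction at the polynomial rate $t^{-1/(k-1)}$. Stochastic gradient descent on the same distribution does not converge in direction. At every constant step size, almost surely, its weights grow like $t^{1/k+o(1)}$ and it misclassifies the entire majority group infinitely often.

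## 1 Problem Statement

An input $\mathbf x=(\mathbf r,\mathbf s)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ has a relevant part, a spurious part and a label $y\in\{-1,1\}$. Write $R=y\mathbf r$, $S=y\mathbf s$ and $Z=(R,S)$. A linear softmax classifier depends only on the difference $w=(a,b)$ of its two weight vectors. Its margin, error and population loss are
$$m=\langle a,R\rangle+\langle b,S\rangle,\qquad \sigma=1-p_y(\mathbf x,w)=\frac1{1+e^{m}},\qquad \mathcal L(w)=\mathbb E\ln(1+e^{-m}).$$
Gradient descent (GD) with step size $h>0$ is
$$w_{t+1}=w_t-h\nabla\mathcal L(w_t)=w_t+h\,\mathbb E[\sigma Z].\tag{1}$$
Our $h$ is twice the step size of the two-logit parametrization. The initialization $w_0$ is arbitrary throughout.

A *group* $\mathcal G$ is an event of positive probability determined by $S$. We denote by $\mathcal E_t=\mathbb E[\sigma]$ and $\mathcal E_t(\mathcal G)=\mathbb E[\sigma\mid\mathcal G]$ the errors at $w_t$.

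According to Lompo and Kenfack (*Theorem 1.1*), a minority of proportion $\varepsilon$ has an error larger than that of the majority by a factor of order $1/\varepsilon$. Their proof cuts the features off at a finite level. We ask whether the conclusion depends on that cutoff.

**Assumption 1.1.**

1. $R$ and $S$ are independent.
2. $R$ is bounded, and $\langle u,R\rangle\ge1$ almost surely for some $u$.
3. $\mathbb E|S|^2<\infty$, and $\mathbb P(\langle b,S\rangle<0)>0$ for every $b\ne0$.

Thus the relevant feature separates the classes with a margin, and every spurious direction is sometimes wrong. Define
$$\Lambda(b)=\mathbb E\,e^{-\langle b,S\rangle}\in(0,\infty].$$
This function is lower semicontinuous and strictly convex on its domain. It satisfies $\Lambda(0)=1$ and $\Lambda(b)\ge\mathbb E\langle b,S\rangle_-\ge c|b|$. It therefore has a unique minimizer $b^*$, and we set $\Lambda^*=\Lambda(b^*)$. The minimizer need not be a critical point, since it can lie on the boundary of the domain.

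**Theorem 1.2.** *Under Assumption 1.1, for every $h>0$, GD satisfies $b_t\to b^*$ and $\mathcal E_t\asymp1/t$. For every group $\mathcal G$,*
$$\frac{\mathcal E_t(\mathcal G)}{\mathcal E_t}\longrightarrow\frac{\mathbb E[e^{-\langle b^*,S\rangle}\mid\mathcal G]}{\Lambda^*}.\tag{2}$$
*If $d_1=1$ and $\alpha=\operatorname{ess\,inf}|R|$, then $\mathcal E_t\sim1/(\alpha^2ht)$.*

In particular, if $\Lambda$ is infinite away from the origin, the spurious weight vanishes and all groups have asymptotically the same error.

To see the dependence on $\varepsilon$, let $d_2=1$ and fix the law of a magnitude $X\ge1$. Independently of $X$, set
$$S=X\ \text{ with probability }1-\varepsilon\ \ (\mathcal G_{\rm maj}),\qquad S=-X\ \text{ with probability }\varepsilon\ \ (\mathcal G_{\rm min}),\tag{3}$$
where $0<\varepsilon<1/2$. The *cost of imbalance* is $\Gamma(\varepsilon)=\lim_t\mathcal E_t(\mathcal G_{\rm min})/\mathcal E_t(\mathcal G_{\rm maj})$.

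**Corollary 1.3.** *Under Assumption 1.1 and (3):*

1. *As $\varepsilon\to0$, $\varepsilon\Gamma(\varepsilon)\to\operatorname{ess\,inf}X/\operatorname{ess\,sup}X$. This limit is positive if and only if $X$ is bounded.*
2. *If $X-1$ has a standard Gamma law of shape $\nu>0$, then $\Gamma(\varepsilon)\asymp\varepsilon^{-\nu/(\nu+1)}$ as $\varepsilon\to0$.*
3. *$\Gamma(\varepsilon)=1$ if and only if $\mathbb Ee^{cX}=\infty$ for all $c>0$.*

Take $d_1=1$, $R>0$, and $y$ uniform and independent of $Z$. These distributions are then symmetric, have a finite second moment, and have the alignment margin $|\mathbf{rs}|\ge\alpha$. Hence those three hypotheses do not imply a cost of order $1/\varepsilon$.

### Simplified Statement

For a power-law tail in two dimensions we obtain sharp rates, and we can also treat stochastic updates.

**Assumption 1.4.** We have $d_1=d_2=1$ and $R\in[\alpha,\beta]$, where $\alpha=\operatorname{ess\,inf}R>0$. The variable $S$ is independent of $R$ and given by (3), where $X$ has density $kx^{-k-1}\mathbf 1_{[1,\infty)}(x)$ for some $k>2$.

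Here $b^*=0$. The maximum-margin direction is $(1,0)$, which is also the only separating direction.

**Theorem 1.5.** *Under Assumption 1.4, for every $h>0$, GD satisfies*
$$\frac{b_t}{a_t}\sim u_t:=\left(\frac{1-2\varepsilon}{\alpha^2\,\mathbb E[R^{1-k}]\;\varepsilon ht}\right)^{1/(k-1)}.$$
*Eventually it classifies the whole majority correctly. The misclassified fraction of the minority is asymptotic to $\mathbb E[R^{-k}]\,u_t^k$.*

Stochastic gradient descent (SGD) draws independent copies $Z_t$ of $Z$ and iterates
$$w_{t+1}=w_t+\frac{hZ_t}{1+e^{\langle w_t,Z_t\rangle}}.\tag{4}$$

**Theorem 1.6.** *Under Assumption 1.4, for every $h>0$, SGD satisfies almost surely:*

1. *$|w_t|=t^{1/k+o(1)}$ and $\sum_{j<t}\mathcal E_j=t^{1/k+o(1)}$.*
2. *$a_t\to\infty$, $\limsup_t b_t/a_t=+\infty$ and $\liminf_t b_t/a_t=-\infty$.*

*In particular, $w_t/|w_t|$ does not converge, and each of the two groups is entirely misclassified at infinitely many times.*

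Both quantities in the first statement are of order $\ln t$ for GD. Since $k$ is arbitrary, a hard margin and any finite number of moments are not enough for SGD to converge in direction, however small its constant step size.

**Remark 1.7 (Earlier work).** On finite separable datasets, Soudry et al. (2018) proved that GD has logarithmic weight growth and converges to the maximum-margin direction, in general logarithmically slowly. Nacson et al. (2019) extended this to SGD with a fixed step size. Theorem 1.6 shows that their conclusion fails for heavy-tailed populations.

The closest model is that of Nagarajan et al. (2021), who showed that the relative weight of a two-valued spurious feature decays only like $1/\ln t$. Theorem 1.2 identifies the limiting weight for general square-integrable spurious features, and Theorem 1.5 shows that the decay can be polynomial.

Telgarsky (2022) bounds the risk of stochastic linear methods on general data, including heavy tails. Bachoc et al. (2025) and LaBonte and Muthukumar (2026) study how training first favors the majority. The tilt in (2), including its boundary case, is familiar from Csiszár's (1984) generalized I-projection. We are not aware of an earlier result that relates group errors or directional convergence to the tail of the spurious feature.

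## 2 Proof of Statements

The positive constants $c,C$ may depend on $h$, on $w_0$ and on the distribution. We write $\mathcal L_t=\mathcal L(w_t)$, $N(a)=\mathbb Ee^{-\langle a,R\rangle}$ and $N_t=N(a_t)$. Corollary 1.3 is derived from Theorem 1.2 in Appendix A.

### 2.1 Descent Properties

**Lemma 2.1.** *Under Assumption 1.1, GD has the following properties.*

1. *$\mathcal L_t\to0$ and $|\nabla\mathcal L(w_t)|^2=o(\mathcal L_t)$. For large $t$, $\mathcal L_{t+1}\le\mathcal L_t-c\,\mathcal E_t^2$.*
2. *$\delta_t:=\operatorname{ess\,sup}e^{-\langle a_t,R\rangle}\to0$.*
3. *$|a_{t+1}-a_t|\le C\mathcal L_t$ and $\sum_t\mathcal L_t=\infty$.*

*Proof.* Let $v=(u,0)$, $H=\mathbb E[\sigma|Z|^2]$ and $H_0=\mathbb E|Z|^2$. At every $w$, with $\mathcal E=\mathbb E\sigma$,
$$\mathcal E\le\mathcal L,\qquad\langle-\nabla\mathcal L,v\rangle\ge\mathcal E,\qquad|\nabla\mathcal L|^2\le H\mathcal E,\qquad\|\nabla^2\mathcal L\|\le H\le H_0.\tag{5}$$
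We use the comparison argument of Wu et al. (2024). For $\bar w=(\ln T+hH_0/2)v$, convexity and (5) give
$$|w_{t+1}-\bar w|^2\le|w_t-\bar w|^2+2h\big(\mathcal L(v\ln T)-\mathcal L_t\big).$$
Since $\mathcal L(v\ln T)\le1/T$, summing yields $|w_T|\le C\ln T$ and $\sum_{t<T}\mathcal L_t\le C\ln^2T$.

For every $K$ we have $H\le K^2\mathcal E+\mathbb E[|Z|^2;|Z|>K]$. Thus $H\to0$ uniformly as $\mathcal E\to0$. Moreover, $\mathcal E$ is Lipschitz in $w$, and $|w_{t+1}-w_t|\le C\sqrt{\mathcal L_t}$. Once $\mathcal L_t$ is small enough, the Hessian is therefore at most $1/h$ on the segment $[w_t,w_{t+1}]$, and
$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac h2|\nabla\mathcal L(w_t)|^2.$$
This inequality then persists, so $\mathcal L_t\le C\ln^2t/t$. Together with (5), this proves the first statement.

By compactness, $\inf_b\mathbb P(\langle b,S\rangle\le0)>0$. Likewise, all balls of radius $\eta$ centered in the support of $R$ have probability bounded below. Center such a ball at a minimizer of $\langle a_t,\cdot\rangle$ on the support. Independence gives
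$$\mathcal L_t\ge c_\eta\ln(1+\delta_te^{-\eta|a_t|}).$$
Hence $\delta_t\le C_\eta t^{C\eta-1}\ln^2t$, and a small $\eta$ gives the second statement.

The step bound holds because $R$ is bounded. The second statement forces $|a_t|\to\infty$, so $\sum_t\mathcal L_t=\infty$. $\square$

### 2.2 Learning Dynamics of Gradient Descent

*Proof of Theorem 1.2.* The function $\Lambda$ may be infinite at every iterate, so we approximate it from below. Set
$$\Lambda_\delta(b)=\delta^{-1}\,\mathbb E\ln\big(1+\delta e^{-\langle b,S\rangle}\big).$$
These functions are finite and convex, and they increase to $\Lambda$ as $\delta\downarrow0$. Conditioning on $R$ gives
$$N_t\Lambda_{\delta_t}(b)\le\mathcal L(a_t,b)\le N_t\Lambda(b).\tag{6}$$
Let $\lambda_t=\mathcal L_t/N_t$. By convexity in $b$, (6) and Lemma 2.1,
$$|b_{t+1}-b^*|^2\le|b_t-b^*|^2-2h\mathcal L_t\Big(1-\frac{\Lambda^*}{\lambda_t}-o(1)\Big).\tag{7}$$

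**Step 1: Convergence of the spurious weight.** Fix $\eta>0$. The increasing open sets $\{\Lambda_{1/n}>\Lambda^*+1/n\}$ cover the sphere $|b-b^*|=\eta$, so one of them contains it. Since $\Lambda_{1/n}(b^*)\le\Lambda^*$, convexity shows that this set contains the exterior of the sphere as well.

By (6) and (7), for large $t$, the quantity $|b_t-b^*|^2$ decreases by at least $c_\eta\mathcal L_t$ whenever $|b_t-b^*|\ge\eta$. Since $\sum\mathcal L_t=\infty$ and the steps tend to zero, $\limsup|b_t-b^*|\le\eta$. Thus $b_t\to b^*$.

**Step 2: Bounding the normalized loss.** Given a large $t$, choose $t'<t$ with $\eta\le\sum_{t'\le j<t}\mathcal L_j\le2\eta$. Then $t'\to\infty$ as $t\to\infty$. Summing (7) over this window and using Step 1, we find an index $j$ in it with $\lambda_j\le\Lambda^*+o(1)$.

We have $\mathcal L_t\le\mathcal L_j$ and $|a_t-a_j|\le C\eta$, so $\lambda_t\le e^{C\eta}\lambda_j$. Letting $\eta\to0$ gives $\limsup\lambda_t\le\Lambda^*$.

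**Step 3: Group errors.** Let $Y_t=\mathbb E[\sigma\mid S]/N_t$ and $x_t=e^{-\langle b_t,S\rangle}$. Then
$$\frac{x_t}{1+\delta_tx_t}\le Y_t\le x_t,\qquad\mathbb EY_t\le\lambda_t.$$
Hence $Y_t\to e^{-\langle b^*,S\rangle}$ pointwise. Fatou's lemma and Step 2 give $\mathbb EY_t\to\Lambda^*$, so the convergence holds in $L^1$ by Scheffé's lemma. This proves (2), and also
$$\mathcal E_t\sim\mathcal L_t\sim\Lambda^*N_t.\tag{8}$$

**Step 4: The rate.** Lemma 2.1 and (8) give $\mathcal L_{t+1}\le\mathcal L_t-c\mathcal L_t^2$ and $N_{t+1}\ge N_te^{-CN_t}$. It follows that $\mathcal E_t\asymp1/t$.

Suppose $d_1=1$ and, without loss of generality, $R\ge\alpha$. Since $a_t\to\infty$, we have $\mathbb E[e^{-a_tR};R\le\alpha+\eta]\sim N_t$. The Fatou argument of Step 3, restricted to this event, shows that $\mathbb E[\sigma;R\le\alpha+\eta]\sim\mathcal E_t$. Therefore
$$a_{t+1}-a_t\sim h\alpha\Lambda^*N_t.$$
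Since $-N'/N\to\alpha$, we obtain $1/N_{t+1}-1/N_t\to h\alpha^2\Lambda^*$. By (8), $\mathcal E_t\sim1/(\alpha^2ht)$. $\square$

For the rest of Section 2 we work under Assumption 1.4, and we set $\mu=\mathbb ES=(1-2\varepsilon)k/(k-1)>0$.

*Proof of Theorem 1.5.* Let $g(a,b)=\mathbb E[S\sigma]$, which is decreasing in $b$. As $a\to\infty$ and $b\to0$, dominated convergence gives
$$\mathbb E[S\sigma;\,|b|X\le1]=(\mu+o(1))N(a).\tag{9}$$
Let $b>0$. On $\{bX>1\}$, the majority contributes $o(N(a))$ to $g$. After the substitution $X=ax/b$, the minority contributes
$$-\varepsilon\Big(\frac ba\Big)^{k-1}\mathbb E\int_{1/a}^\infty\frac{kx^{-k}\,dx}{1+e^{a(R-x)}}.$$
The integral over $[1/a,\alpha/2]$ is $O(a^ke^{-\alpha a/2})$. By dominated convergence, the expectation of the remaining integral tends to $\frac k{k-1}\mathbb E R^{1-k}$.

Fix $v>0$ and define the barrier $B_t=va_tu_t$. Theorem 1.2 and its proof give $N_t\sim1/(\alpha^2ht)$, $a_t=O(\ln t)$ and $a_{t+1}-a_t=O(1/t)$. Hence
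$$hg(a_t,B_t)=\frac{\mu}{\alpha^2t}\big(1-v^{k-1}+o(1)\big),\qquad B_{t+1}-B_t=o(1/t).\tag{10}$$
For large $t$, the map $b\mapsto b+hg(a_t,b)$ is increasing on $[-1,1]$, because $|\partial_bg|\le\mathbb E[S^2\sigma]\to0$ uniformly there.

Suppose $v>1$. By (10), for large $t$, $b_t\le B_t$ implies $b_{t+1}\le B_{t+1}$. If instead $b_t>B_t$ for all large $t$, then $b_{t+1}-b_t\le-c/t$, which contradicts $b_t\to0$. So eventually $b_t\le B_t$. For $v<1$ the same argument gives $b_t\ge B_t$ eventually. This proves $b_t/a_t\sim u_t$.

When $a_t,b_t>0$, every majority point is classified correctly. A minority point is misclassified exactly when $X>a_tR/b_t$, which gives the last claim. $\square$

### 2.3 Drift of the Stochastic Dynamics

**Remark 2.2 (Motivation).** The following picture guides the proof but is not used in it. When $|b|\ll a$, a mistake needs a sample with $X$ of order $a/|b|$. It then acts roughly as $b\mapsto b-Ca/b$. This is Boole's transformation, which preserves Lebesgue measure and is recurrent (Adler and Weiss, 1973). It brings $b$ back to order one, where the next mistake takes about $a^k$ steps to arrive and moves $b$ by order $a$.

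We denote one step of (4) by $w\mapsto w'=(a',b')$ and write $\mathcal DF(w)=\mathbb E[F(w')-F(w)]$. We use three terms:

- A sample is *opposed* if $bS<0$. For $b\neq0$ this has probability at least $\varepsilon$, independently of $(R,X)$.
- A step is a *mistake* if $m\le0$.
- A step is *quiet* if $m>a^{1/4}$.

The sequence $a_t$ is increasing. While it is bounded, every sample with $b_tS_t\le0$ increases it by an amount bounded below. Thus $a_t\to\infty$ almost surely. All estimates below concern states with $a$ sufficiently large, and their constants do not depend on the state.

Set $M=2\sqrt{h\beta}$ and
$$\pi=\min\Big(1,\frac{|b|}a\Big)^k,\qquad q^{\rm in}=\frac{\pi}{\sqrt a}\,\mathbf 1_{\{|b|<M\sqrt a\}},\qquad q^{\rm out}=\frac{\mathbf 1_{\{|b|\ge M\sqrt a\}}}{|b|^{k+1}},\qquad q=q^{\rm in}+q^{\rm out}.$$
By Lemma B.1, $\pi$ is comparable to the probability of a mistake. For every fixed $K$,
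$$q\asymp\pi/\sqrt a\quad\text{on }\{|b|\le K\sqrt a\}.\tag{11}$$

Fix $\eta\in(0,1/4]$ and let $\chi(x)=\min(1,(2-x)_+)$. Define
$$U_1=\frac1{\sqrt a}\,\chi\Big(\frac{|b|}{M\sqrt a}\Big),\qquad U_2=\frac1{1+b^2}\,\chi\Big(\frac{|b|}{M\sqrt a}\Big),\qquad U_3=\chi(a^\eta|b|),$$
and let $J=\frac{\pi}{1+b^2}\mathbf 1_{\{|b|<M\sqrt a\}}$.

**Proposition 2.3.** *If $|b|\ge1/a$, then*
$$\mathcal DU_1\le-cq^{\rm in}+Cq^{\rm out},\qquad\mathcal DU_2\le-cJ+Cq,\qquad\mathcal DU_3\le Ca^{-\eta}q.\tag{12}$$
*If $|b|\ge1$, then also*
$$\mathcal D\ln|w|^2\le CJ+Cq^{\rm out}.\tag{13}$$

*Proof.* **Step 1: Quiet steps.** If $|b|>3M\sqrt a$, each $U_i$ vanishes both before and after a quiet step, by Lemma B.1(d).

Otherwise $q\ge ca^{-2k-1/2}$, by (11). A quiet step has length at most $h|Z|e^{-a^{1/4}}$, and each $U_i$ is $Ca^\eta$-Lipschitz on $[a,a+h\beta]\times\mathbb R$. In both cases, quiet steps contribute at most $q/a$ to $\mathcal DU_i$.

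**Step 2: The other steps.** Apply Lemma B.1(d) to the three functions
$$a^{-1/2}\mathbf 1_{\{|x|\le3M\sqrt a\}},\qquad(1+x^2)^{-1},\qquad\mathbf 1_{\{|x|\le2a^{-\eta}\}}.$$
This bounds $\mathbb E[U_i(w');m\le a^{1/4}]$ by $Cq$, $Cq$ and $Ca^{-\eta}q$ respectively.

The third inequality of (12) follows. So does the second, since $U_2(w)\,\mathbb P(m\le a^{1/4})\ge cJ$. The first follows when $|b|\ge M\sqrt a$.

When $|b|<M\sqrt a$, we always have $U_1(w')\le a^{-1/2}=U_1(w)$. By Lemma B.1(c), $U_1(w')=0$ with probability at least $c\pi$. Hence $\mathcal DU_1\le-cq^{\rm in}$.

**Step 3: The norm.** We have $|w'|^2-|w|^2=2h\sigma m+h^2\sigma^2|Z|^2$. For $|b|\ge1$ we have $\pi\ge a^{-k}$, so quiet steps contribute $o(\pi)$ to the expectation.

Every other step has $X\ge\alpha a/(2|b|)$. Since $k>2$,
$$\mathbb E[|Z|^2;m\le a^{1/4}]\le C\pi(1+a^2/b^2).$$
We always have $\sigma m\le1$. On the event $\{m\le-a\}$, whose probability is at least $c\pi$ by (15), we have $\sigma m\le-a/2$. By concavity of the logarithm,
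$$\mathcal D\ln|w|^2\le\frac{\pi}{|w|^2}\Big(\frac{Ca^2}{b^2}-ca\Big).$$
The right side is negative for $|b|>K\sqrt a$, with $K$ a large constant. For $1\le|b|\le K\sqrt a$ it is at most $C\pi/b^2$. By (11), this is at most $CJ+Cq^{\rm out}$. $\square$

### 2.4 Recurrence of the Spurious Weight

The next two propositions show that $b_t$ keeps returning to order one, but eventually does not get much smaller.

**Proposition 2.4.** *Start SGD at $w$ and let $\rho=\inf\{t\ge0:|b_t|\le2\}$. Then $\rho<\infty$ almost surely, and*
$$\mathbb E\ln a_\rho\le\ln|w|+C.$$

*Proof.* By Proposition 2.3, we can choose $C_2$ and then $C_1$ so that
$$V=\ln|w|^2+C_2U_2+C_1U_1$$
satisfies $\mathcal DV\le Cq^{\rm out}$ on $\{|b|\ge1\}$. By Lemma B.1(b),
$$c\,\mathbb E\sum_{t<\rho}q_t^{\rm out}\le\sum_t\mathbb P(\rho=t+1)\le1.$$
Hence, for every $n$,
$$2\,\mathbb E\ln a_{n\wedge\rho}\le\mathbb EV(w_{n\wedge\rho})\le\ln|w|^2+C.$$
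Since $a_t$ increases to infinity, monotone convergence gives both claims. $\square$

**Proposition 2.5.** *Almost surely, $|b_t|>a_t^{-\eta}$ for all large $t$.*

*Proof.* Start from a state with $|b|\ge2a^{-\eta}$, and let $\zeta$ be the first time at which $|b_t|\le a_t^{-\eta}$. For $A$ a power of two, call *epoch $A$* the set of times at which $A\le a_t<2A$.

**Step 1: A bound for each epoch.** Count the steps of the epoch that go from $\{|b|\ge M\sqrt a\}$ to $\{b\in[1,2]\}$. After each such step, the two parts of Lemma C.1 show that, with probability at least $c$, the epoch ends before another such step occurs. The expected count is therefore bounded. By Lemma B.1(b),
$$\mathbb E\sum_{t\in\text{epoch }A}q_t^{\rm out}\le C.$$
Now sum the first inequality of (12) over the part of the epoch before $\zeta$. Since $U_1$ is bounded, this gives
$$\mathbb E\sum_{t\in\text{epoch }A,\ t<\zeta}q_t\le C.$$

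**Step 2: Summing over epochs.** The function $U_3$ equals $0$ initially and $1$ at time $\zeta$. By the third inequality of (12),
$$\mathbb P(\zeta<\infty)\le C\,\mathbb E\sum_{t<\zeta}a_t^{-\eta}q_t\le C_\eta a^{-\eta}.\tag{14}$$

By Lemma D.1, $\limsup|b_t|>0$ almost surely. So for every $A$, the process reaches a state with $a\ge A$ and $|b|\ge2a^{-\eta}$. Applying (14) from that state, the probability that $|b_t|\le a_t^{-\eta}$ infinitely often is at most $C_\eta A^{-\eta}$. Let $A\to\infty$. $\square$

### 2.5 Conclusion of the Proof

Let $(\mathcal F_t)$ be the natural filtration. We use three standard facts, each of which holds almost surely.

- **(F1)** Let $Y_t\in[0,C]$ be $\mathcal F_{t+1}$-measurable. Then $\sum Y_t$ and $\sum\mathbb E[Y_t\mid\mathcal F_t]$ either both converge, or both diverge with equivalent partial sums (Freedman, 1973).
- **(F2)** Let $Y_t,\xi_t,\xi'_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-\xi_t+\xi'_t$. Then $\sum\xi'_t<\infty$ implies $\sum\xi_t<\infty$ (Robbins and Siegmund, 1971).
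- **(F3)** If $\mathbb P(\bigcup_{j\ge t}E_j\mid\mathcal F_t)\ge c$ for infinitely many $t$, then infinitely many of the events $E_j$ occur. This follows from Lévy's zero–one law.

*Proof of Theorem 1.6.* **Step 1: Lower bound on the growth.** Consider epoch $A$, stopped if $|b_t|\le a_t^{-\eta}$. An opposed sample with $X\ge4\beta A^{1+\eta}$ is a mistake, and it moves $b$ by at least $2h\beta A^{1+\eta}$. Just before or just after this step we therefore have $|b|\ge K_0a$, with $K_0$ as in Lemma C.1(b). From there, with probability at least $1/2$, the epoch ends within $CA$ steps.

Such a sample has probability at least $cA^{-k(1+\eta)}$ at each step. The stopped epoch thus has expected length at most $CA^{k(1+\eta)}$. By Markov's inequality, the Borel–Cantelli lemma and Proposition 2.5, all large epochs last at most $A^{k(1+2\eta)}$ steps. Letting $\eta\to0$ gives
$$\liminf_t\frac{\ln a_t}{\ln t}\ge\frac1k.$$

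**Step 2: Upper bound on the growth.** By the Borel–Cantelli lemma, $X_T^*:=\max_{t\le T}X_t\le T^{1/k+\eta}$ for all large $T$.

An opposed sample gives $|b'|\le\max(|b|,hX)$. If $|b|\ge\ln T$, any other sample increases $|b|$ by at most $CXe^{-|b|X}\le C/T$. Consequently
$$\max_{t\le T}|b_t|\le\ln T+hX_T^*+C.$$

Let $A=T^{1/k+2\eta}$. Let $\tau$ be the first time at which $a_t\ge A$, and let $\rho$ be the first time from $\tau$ on at which $|b_t|\le2$. Proposition 2.4 and Markov's inequality, applied to $\ln(a_\rho/A)\ge0$, give
$$\mathbb P\big(|b_\tau|\le A,\ a_\rho>AT^\eta\big)\le\frac{C}{\eta\ln T}.$$
This is summable along $T_j=\lceil\exp((1+\eta)^j)\rceil$. Thus, for $T=T_j$ with $j$ large, either $\tau>T$ or $a_\rho\le AT^\eta$.

If $\rho<T$, then between times $\rho$ and $T$ every margin is at least $\alpha A-3X_T^*\ge\alpha A/2$, as long as $|b_t|\le3$. These steps have total length at most $CT^2e^{-\alpha A/2}<1$, so the bound $|b_t|\le3$ persists.

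In every case $a_T\le T^{1/k+3\eta}+1$. Since $a_t$ is monotone,
$$\limsup_t\frac{\ln a_t}{\ln t}\le(1+\eta)\Big(\frac1k+3\eta\Big).$$
Letting $\eta\to0$, both $a_t$ and $|w_t|$ equal $t^{1/k+o(1)}$.

Finally, $a_t-a_0\asymp\sum_{j<t}\sigma_j$, where $\sigma_j$ is the error on the sample used at step $j$. Its conditional mean is $\mathcal E_j$, so (F1) completes the first statement.

**Step 3: Oscillation.** We claim that $\sum_tq_t^{\rm out}=\infty$ almost surely. For a suitable $C_1$, (12) gives
$$\mathcal D(U_2+C_1U_1)\le-cJ+Cq^{\rm out}+C\mathbf 1_{\{|b|<1/a\}}.$$
The last term is summable along the trajectory, by Proposition 2.5. On the event $\{\sum q_t^{\rm out}<\infty\}$, (F2) therefore gives $\sum J_t<\infty$. By (F1), only finitely many mistakes are then made from states with $|b|\le3$.

However, Propositions 2.4 and 2.5 show that $1/a_t\le|b_t|\le2$ infinitely often. Lemma C.1(a) and (F3) then give infinitely many such mistakes. This proves the claim.

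By the claim, Lemma B.1(b) and (F1), $b_t$ visits each of $[1,2]$ and $[-2,-1]$ infinitely often. Apply Lemma C.1(a) and (F3) again. For every integer $K$, both $b_t\le-Ka_t$ and $b_t\ge Ka_t$ occur infinitely often.

For $K>\beta$, the first inequality makes every majority margin negative, and the second makes every minority margin negative. $\square$

## 3 Generalization Gap

Take $d_1=1$ and model (3), and test on the distribution that gives the two groups equal weight. The loss dominates $\sigma$ pointwise, so (8) and (2) show that each group's loss is equivalent to its error. After $T$ steps of GD, Theorem 1.2 gives
$$\mathcal L_{\rm test}(w_T)\sim\frac1{2\alpha^2hT}\cdot\frac{1+\Gamma(\varepsilon)}{1-\varepsilon+\varepsilon\Gamma(\varepsilon)}.$$

| Spurious magnitude $X$ | Limit of $\alpha^2hT\,\mathcal L_{\rm test}(w_T)$ |
|---|---|
| Constant | $1/(4\varepsilon(1-\varepsilon))$ |
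| $1+\mathrm{Exp}(1)$ | of order $\varepsilon^{-1/2}$ as $\varepsilon\to0$ |
| No exponential moment | $1$ |

For constant $X$ we have $\Gamma=(1-\varepsilon)/\varepsilon$, by (A.1). After converting the step size, the first row with $\alpha=1$ is the formula of Lompo and Kenfack (*Section 3*). Under Assumption 1.4, GD falls in the last row, whereas Theorem 1.6 gives $\limsup_T\mathcal L_{\rm test}(w_T)=\infty$ almost surely for SGD.

All these limits are taken at fixed $\varepsilon$, with population gradients or fresh samples. Theorem 1.6 is proved only for the two-dimensional Pareto model with one sample per step.

**Conclusion:** A heavy tail removes the asymptotic generalization gap of GD, because rare and very large conflicting examples drive the spurious weight to zero. SGD meets those examples one at a time, overcorrects, and never settles on a direction.

## Appendix

### A The Cost of Imbalance

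*Proof of Corollary 1.3.* Let $F(b)=\mathbb Ee^{bX}$ and $\bar x(b)=\mathbb E[Xe^{bX}]/F(b)$. By Theorem 1.2,
$$\Lambda(b)=(1-\varepsilon)F(-b)+\varepsilon F(b),\qquad\Gamma=F(b^*)/F(-b^*).$$
If $X$ has no exponential moment, then $b^*=0$ and $\Gamma=1$. Otherwise $\Lambda'(0)<0$, so $b^*>0$ and $\Gamma>1$. This proves the third statement, and we may now assume $b^*>0$.

Since $\Lambda'\le0$ on $(0,b^*)$, monotone convergence gives
$$\varepsilon\Gamma\le(1-\varepsilon)\frac{\bar x(-b^*)}{\bar x(b^*)},\tag{A.1}$$
with equality if $F$ is finite near $b^*$.

If $X$ is bounded, equality holds and forces $b^*\to\infty$ as $\varepsilon\to0$. The two tilted means then tend to the endpoints of the support of $X$.

If $X$ is unbounded, suppose that $\varepsilon\Gamma\ge c$ along a sequence $\varepsilon\to0$. Then $\bar x(b^*)\le\mathbb EX/c$. This bounds $b^*$, since either the domain of $F$ is bounded above or $\bar x(b)\to\infty$. By convexity of $\ln F$, we have $\ln\Gamma\le2b^*\bar x(b^*)$. So $\Gamma$ is bounded along the sequence, a contradiction. This proves the first statement.

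In the Gamma case, $F(b)=e^b(1-b)^{-\nu}$ for $b<1$, and $F$ is infinite otherwise. Equality in (A.1) gives $\varepsilon(1-b^*)^{-\nu-1}\asymp1$. Hence $\Gamma\asymp(1-b^*)^{-\nu}\asymp\varepsilon^{-\nu/(\nu+1)}$. $\square$

### B Estimates for One Stochastic Step

For every fixed $K>0$, the Pareto tail gives
$$\mathbb P(|b|X\ge Ka)\asymp\mathbb P(\text{opposed},\ |b|X\ge Ka)\asymp\pi.\tag{15}$$

**Lemma B.1.** *Let $a$ be large and $b\ne0$.*

*(a) $\mathbb P(m\le0)\asymp\mathbb P(m\le a^{1/4})\asymp\pi$.*

*(b) Each of the events $b'\in[1,2]$ and $b'\in[-2,-1]$ has probability at least $cq^{\rm out}$.*

*(c) If $|b|<M\sqrt a$, then $\mathbb P(|b'|\ge2M\sqrt{a'})\ge c\pi$.*

*(d) If $|b|>3M\sqrt a$, only a mistake can give $|b'|\le2M\sqrt{a'}$. For all $b\neq0$ and every Borel function $f\ge0$,*
$$\mathbb E\big[f(b');\ m\le a^{1/4},\ |b'|\le2M\sqrt{a'}\big]\le Cq\big(\|f\|_{L^1}+a^{-1/4}\sup f\big).$$

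*Proof.* (a) An opposed sample with $|b|X\ge\beta a$ is a mistake. A step that is not quiet has $|b|X\ge\alpha a/2$. Apply (15).

(b) Assume $|b|\ge M\sqrt a$ and choose $x_0=\pm3/2$. The event $|b+hS-x_0|\le1/4$ has probability at least $c|b|^{-k-1}$. On it the sample is opposed and $hX\ge|b|-2$. Since $\beta a\le b^2/(4h)$, we get $m\le-b^2/(2h)$. Thus $|b'-(b+hS)|\le hXe^m\le1/4$.

(c) An opposed sample with $|b|X\ge32\beta a$ is a mistake. It gives $|b'|\ge hX/2-|b|\ge3M\sqrt a$. Apply (15).

(d) Condition on $R$. On mistakes, $\sigma$ is at least $1/2$ and increases with $X$. The map $X\mapsto|b'-b|=hX\sigma$ therefore has derivative at least $h/2$. It follows that, restricted to $\{m\le0,\ X\ge x\}$, the law of $b'$ has a density at most $Cx^{-k-1}$.

Suppose $|b|>3M\sqrt a$ and $|b'|\le2M\sqrt{a'}$. The sample is then opposed and $hX\ge|b|/4$. Hence $|b|X\ge9\beta a$, so the step is a mistake. The density bound with $x=|b|/(4h)$ is $Cq$.

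Suppose $|b|\le3M\sqrt a$. For mistakes we take $x=\alpha a/|b|$, which gives the density bound $C\pi|b|/a\le Cq$. The event $0<m\le a^{1/4}$ confines $X$ to an interval of length $a^{1/4}/|b|$ lying beyond $\alpha a/(2|b|)$. Its probability is at most $C\pi a^{-3/4}\le Cqa^{-1/4}$. $\square$

### C Large Jumps

**Lemma C.1.** *Start SGD at $(a,b)$.*

*(a) For every $K\ge1$ there is $c_K>0$ with the following property. Suppose $a$ is large enough, depending on $K$, and $1/a\le|b|\le2$. Then, with probability at least $c_K$, the process stays in $\{|b_t|\le3\}$ until a mistake sends it to a state with $b_tb<0$ and $|b_t|\ge Ka_t$.*

*(b) There is $K_0\geq1$ with the following property. Suppose $a$ is large and $|b|\ge K_0a$. Then, with probability at least $1/2$, $a_t$ reaches $2a$ within $Ca$ steps while $|b_t|$ stays above $K_0a/2$.*

*Proof.* (a) Set $x=a/|b|\in[a/2,a^2]$ and $n=\lceil x^k\rceil$, and fix $K'\ge4\beta$. Consider the event that exactly one of the next $n$ samples has $X>\alpha x/4$, and that this sample has $X\ge K'x$ and $bS<0$. Its probability is at least
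$$n\varepsilon(K'x)^{-k}\big(1-(\alpha x/4)^{-k}\big)^{n-1}\ge c_{K'}.$$
Before that sample, every margin is at least $\alpha a/2$, as long as $|b_t-b|\le|b|/2$. These steps have total length at most $Cna^2e^{-\alpha a/2}\le1/(2a)$, so this condition persists.

The exceptional sample has $|b_t|X\ge K'a/2\ge\beta a_t$. It is therefore a mistake, and it moves $b_t$ by at least $hK'a/4$ in the direction opposite to $b$. It suffices to choose $K'$ large in terms of $K$.

(b) Let $n=\lceil4a/(\varepsilon h\alpha)\rceil$. By the law of large numbers, with probability at least $1/2$, the next $n$ samples satisfy $\sum X_t\le2n\mathbb EX$, and at least $\varepsilon n/2$ of them have $bS_t<0$.

For large $K_0$, the first property ensures that $b_t$ keeps its sign and that $|b_t|>K_0a/2\ge2\beta a$. While $a_t\le2a$, every opposed sample is then a mistake and adds at least $h\alpha/2$ to $a_t$. The second property forces $a_t$ to reach $2a$. $\square$

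### D The Stochastic Spurious Weight Does Not Vanish

**Lemma D.1.** *For SGD, $\mathbb P(b_t\to0)=0$.*

*Proof.* Work on the event $\{b_t\to0\}$. A mistake moves $b_t$ by at least $h/2$, so there are finitely many mistakes. By (F1) and Lemma B.1(a), $\sum\pi_t<\infty$. By (15) and (F1), $|b_t|X_t\le\alpha a_t/4$ for all large $t$. The increments of $w_t$ therefore eventually coincide with
$$(\xi_t^a,\xi_t^b)=h\sigma_tZ_t\,\mathbf 1_{\{|b_t|X_t\le\alpha a_t/4\}}.$$

Recall that $N(a)=e^{-\alpha a+o(a)}$. For $|b|\le1$ and $a\to\infty$, Young's inequality gives
$$\mathbb E\big[|Z|\sigma;\,1<|b|X\le\alpha a/4\big]\le Ce^{-3\alpha a/4}|b|^{k-1}\le C\pi+C\big(a^{k-1}e^{-3\alpha a/4}\big)^k=C\pi+o(N(a)).$$
Combining this with (9), we obtain for large $t$
$$\mathbb E[\xi_t^a\mid\mathcal F_t]\le C(N_t+\pi_t),\qquad\mathbb E[\xi_t^b\mid\mathcal F_t]\ge cN_t-C\pi_t,$$
$$\mathbb E[(\xi_t^b)^2\mid\mathcal F_t]\le Ce^{-3\alpha a_t/2}\le N_t.$$
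Since $a_t\to\infty$, the first bound and (F1) imply $\sum N_t=\infty$.

A square-integrable martingale converges where its predictable quadratic variation is finite, and is negligible compared with that variation where it diverges. By the third bound, the centered partial sums of $\xi^b_t$ are therefore $o(\sum_{j<t}N_j)$. The second bound now gives $b_t\to+\infty$, a contradiction. $\square$
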